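# On the Divergence of Mini-Batch K-FAC, from Least Squares to Wide Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-FAC is commonly run with Kronecker factors that contain the batch on which the gradient is computed. We show that this reuse can make a global minimum repelling, without label noise and at arbitrarily small learning rates. For every positive damping, batch size and moving average, except one sample with no averaging, there is a strongly convex least-squares problem with six examples on which K-FAC diverges. We also determine the worst-case rate. For features of norm at most one, damping $\rho\le1$ and effective batch size $N\gtrsim\rho^{-1}\log(2/\rho)$, it is $\Theta(N^{-4}\rho^{-5})$, with no dependence on dimension. The instability does not need contrived data. Take uniform inputs on a circle, a tanh network with at least three layers, any batch size above one, no moving average, and a small width-independent damping. Then the mean update at infinite width amplifies a Fourier mode of the residual. Finally, a leave-one-out reweighting removes the bias exactly and preserves the maximal update parameterization.

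## 1 Introduction

K-FAC (Martens & Grosse, 2015) approximates the natural gradient by inverting two covariance matrices per layer. Ishikawa & Karakida (2024) derived its maximal update parameterization ($\mu$P) and identified the *valid* scale of its damping. Their Assumption A.5 computes the gradient and the factors on the same batch. The push-through identity then expresses the update through Gram matrices whose size does not depend on the width.

This settles how large the update is. Whether it points the right way on average is a separate question, because the preconditioner is correlated with the gradient. There are reasons to expect no harm on noiseless data. Each update is a descent direction for its own batch, all batches share a minimizer, and the exact natural gradient converges on least squares with the same reuse of data.

We show that the Kronecker approximation loses this guarantee. Our contributions are the following.

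- **Divergence for every damping.** Whenever the effective batch size exceeds one, K-FAC diverges on a noiseless, strongly convex problem chosen for its hyperparameters. This holds almost surely for small Robbins–Monro steps. Without a moving average, it holds in mean for every non-summable schedule (Section 4.1).
- **The worst-case rate.** We prove matching dimension-free bounds when $N\rho\gtrsim\log(2/\rho)$. They give valid damping a new role: it bounds the instability uniformly in the width (Section 4.2).
- **Wide networks.** With small valid damping and no moving average, the instability occurs for uniform data on a circle. On suitable four-point data sets it affects every minimum in a given compact set of nondegenerate parameters (Section 4.3).
- **A correction.** Dividing each residual by two leverage factors makes the mean update a descent direction, using the same batch and the same inverses (Section 4.4).

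## 2 Related Work

**Convergence and scaling of K-FAC:** Zhang et al. (2019) and Karakida & Osawa (2020) proved fast convergence of full-batch K-FAC in wide networks in the lazy regime. Stochastic analyses in the style of Wang et al. (2017) require the preconditioner to be independent of the current gradient sample. Qiu et al. (2025) extended second-order $\mu$P to blocking, grafting and depth. We know of no earlier proof that the update (2) below can diverge at arbitrarily small learning rates.

**Correlated preconditioners:** Reddi et al. (2018) showed that Adam can fail on convex problems, and Zhou et al. (2019) traced this to correlation with the gradient. The mechanism there uses gradient noise at the optimum, which our examples do not have. A closer classical analogue is the instability of signed-regressor LMS (Sethares et al., 1988). Tatzel et al. (2025) documented the bias of same-batch quadratic models and proposed using two batches. Goldshlager et al. (2025) identified the exact subsampled natural gradient on least squares with a convergent Kaczmarz method. They also discuss instability when the metric differs from the Hessian of the loss. In our setting the Fisher matrix equals the Hessian at the minimum, so the failure comes from its approximation.

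## 3 Preliminaries

### 3.1 Overview of mini-batch K-FAC

Consider a network $u_l=W_lh_{l-1}$, $h_l=\phi(u_l)$, with scalar output $f=u_L$ and parameters $\theta$. Put $\delta_l=\nabla_{u_l}f$, $\chi=y-f$ and $\mathcal L=\frac12\mathbb E\chi^2$. Each step draws $n$ independent examples. Omitting the layer index and identity matrices, K-FAC computes

$$A_t=\xi A_{t-1}+w\sum_{i=1}^nh_ih_i^\top,\qquad B_t=\xi B_{t-1}+w\sum_{i=1}^n\delta_i\delta_i^\top,\qquad w=\frac{1-\xi}{n},\tag{1}$$

$$W_{t+1}=W_t+\frac{\eta_t}{n}\sum_{i=1}^n\chi_i\,(B_t+\rho_B)^{-1}\delta_ih_i^\top(A_t+\rho_A)^{-1}.\tag{2}$$

Here $\xi\in[0,1)$ and $\rho_A,\rho_B>0$ are constants. The initial factors are fixed positive semidefinite matrices of trace one. We call $N=1/w$ the *effective batch size*.

A schedule is *admissible* if

$$0<\eta_t\le \frac{n}{LN^2},\qquad\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty.$$

We write $\tau_t=\sum_{s<t}\eta_s$.

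### 3.2 The mean update matrix

Let $P_t$ be the preconditioner in (2), let $F_t=\frac1n\sum_i\nabla_\theta f(x_i)\nabla_\theta f(x_i)^\top$, and let $T_t=P_tF_t$. With the parameters held at a zero-loss point, define

$$T=\lim_{t\to\infty}\mathbb ET_t,\qquad \gamma(T)=\max\{-\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }T\}.$$

A *one-layer problem* is a finitely supported distribution of pairs $(\delta,h)$, with

$$f=\delta^\top Wh,\qquad y=\delta^\top W_*h.$$

This is noiseless linear least squares, of the form obtained by linearizing a network in one layer. We count it as $L=1$. Its error obeys $W_{t+1}-W_*=(I-\eta_tT_t)(W_t-W_*)$ exactly.

A point $\theta_*$ *repels* if it has a neighborhood with the following property. For every admissible schedule and Lebesgue-almost every initialization, the iterates almost surely lie outside the neighborhood infinitely often.

**Proposition 3.1.**

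(a) *In a one-layer problem, for every admissible schedule and almost every $W_0$, almost surely $\tau_t^{-1}\log\|W_t-W_*\|\to\gamma(T)$.*

(b) *Let $\phi$ be real analytic, the inputs bounded and $\xi=0$. Then every zero-loss point of the network with $\gamma(T)>0$ repels.*

The proof is in Appendix A.

## 4 Instability of Same-Batch Preconditioning

### 4.1 Divergence for every damping

**Theorem 4.1.** *Fix any $n,\xi$ with $N>1$ and any $\rho_A,\rho_B>0$. There is a strongly convex one-layer problem, with $W\in\mathbb R^{2\times3}$ and six pairs of unit vectors, for which $T$ has a negative eigenvalue. For almost every $W_0$:*

(a) *$\mathcal L(W_t)\to\infty$ almost surely, for any given admissible schedule;*

(b) *if $\xi=0$, then $\mathbb E\mathcal L(W_t)\to\infty$ for every deterministic nonnegative schedule with $\sum\eta_t=\infty$, including every constant learning rate.*

Both factors have trace one throughout. The theorem therefore covers any positive damping computed from the traces, including the usual K-FAC heuristic and the rescaled damping of Ishikawa & Karakida.

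SGD, full-batch K-FAC and the exact damped same-batch natural gradient all converge on this problem under admissible schedules. With $F=\mathbb EF_t$, their mean matrices are $F$, $PF$ for a positive definite $P$, and $\mathbb E(F_t+\rho)^{-1}F_t$. All three have positive spectrum, and the proof of Proposition 3.1(a) applies.

*Sketch of proof.* Let $A',B'$ be the stationary factors with one current example $(\delta,h)$ removed. They are independent of that example. Put $g=\delta h^\top$, $R_A=(A'+\rho_A)^{-1}$ and $R_B=(B'+\rho_B)^{-1}$. The Sherman–Morrison formula gives

$$T=\mathbb E_{\delta,h}[zg^\top],\qquad z=\mathbb E_{A',B'}[c\,R_BgR_A],\qquad c=\frac1{(1+wh^\top R_Ah)(1+w\delta^\top R_B\delta)},\tag{3}$$

where $z$ and $g$ are read as vectors. The scalar $c$ is positive, but it is correlated with the resolvents in a way that depends on the example. We use this to give the six vectors $z$ the opposite orientation to the six vectors $g$. Then $\det T<0$. See Appendix B.

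### 4.2 The worst-case rate

Let $\Gamma(n,\xi,\rho)$ be the supremum of $\gamma(T)$ over one-layer problems of all dimensions with $\|\delta\|,\|h\|\le1$ and $\rho_A=\rho_B=\rho$. By Proposition 3.1, it is the worst possible exponent of divergence.

**Theorem 4.2.** *There are absolute constants $c_0,C_0>0$ such that, for $N\ge C_0$ and $0<\rho\le1$,*

$$\Gamma\ge c_0\min\{N,\;N^{-4}\rho^{-5}\}.$$

*If moreover $N\rho\ge C_0\log(2/\rho)$, then $\Gamma\le C_0N^{-4}\rho^{-5}$.*

*Sketch of proof.* Put $u=1/(N\rho)$. In (3), the scalar $c$ fluctuates by $u^{3/2}$ and the preconditioner by a relative amount $u^{1/2}$. Their covariance has relative size $u^2$. A direction in which the gradients have relative size $\sigma$ then has eigenvalue about $\rho^{-1}(\sigma^2-\sigma u^2)$. The minimum over $\sigma$ has order $-u^4/\rho$. See Appendix C.

Here $\rho$ is measured against the squared norm of the features. Valid damping keeps $\rho$ constant as the width $M$ grows, so the rate is $O(N^{-4})$ uniformly in $M$. Damping by the mean eigenvalue corresponds to $\rho\asymp1/M$. Once $M\gtrsim N$, the worst-case rate is then at least of order $N$. With $\xi=0$ and $\eta=1/n$, a component of the mean error can double in a bounded number of steps.

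### 4.3 Instability in wide networks

In this subsection $\xi=0$, and the input is $h_0=(\cos x,\sin x,1)$ for an angle $x$. The activation is real analytic and not a polynomial, and each derivative of order at least one is bounded. Examples are tanh, GELU and softplus.

The weights are independent centered Gaussians. Their variance is $1$ in the first layer and $1/M$ in the hidden layers. In the last layer it is $1/M^2$ under $\mu$P and $1/M$ under the standard parameterization (SP). Define

$$a_l(x,x')=\frac{h_{l-1}(x)^\top h_{l-1}(x')}{s_l^A},\qquad b_l(x,x')=\frac{\delta_l(x)^\top\delta_l(x')}{s_l^B}.$$

Here $s^A_1=s^B_L=1$ and $s_l^A=M$ for $l>1$. For $l<L$, $s_l^B$ is $1/M$ under $\mu$P and $1$ under SP. We use the valid dampings $\rho s_l^A$ and $\rho s_l^B$.

For a kernel $k$ with batch Gram matrix $K$, let

$$\omega^k(x)=(K+n\rho)^{-1}\big(k(x_i,x)\big)_{i\le n}$$

be its ridge regression weights. By the push-through identity, the first-order change of the output is

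$$\Delta f(x)=\eta n\sum_{l=1}^L\sum_{i=1}^n\omega_i^{a_l}(x)\,\omega_i^{b_l}(x)\,\chi(x_i).\tag{4}$$

Write its mean as $\eta\,\mathcal T_M\chi$, and let $\mathcal T_\infty$ be the same operator for the infinite-width kernels. Iterating (4) with those kernels is K-FAC on the linearized infinite-width network.

**Theorem 4.3.** *Let $x$ be uniform, $L\ge3$ and $n\ge2$. There is $\rho_0=\rho_0(n,L,\phi)>0$ such that for every $0<\rho<\rho_0$, some $\cos(mx)$ with $m\ge1$ is an eigenfunction of $\mathcal T_\infty$ with eigenvalue $\lambda<0$. Consequently:*

(a) *In the linearized infinite-width network, suppose the initial residual is continuous and has a nonzero $m$-th Fourier coefficient. Then $\mathbb E\mathcal L\to\infty$ for every deterministic nonnegative schedule with $\sum\eta_t=\infty$.*

(b) *For the actual network under $\mu$P with target $\cos(mx)$, the first step goes uphill on average:*
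$$\partial_\eta\,\mathbb E_{\rm batch}\mathcal L(\theta_1)\big|_{\eta=0}\to|\lambda|/2\quad\text{in probability as }M\to\infty.$$

(c) *Let the labels come from a teacher $\theta_*$ drawn from either initialization. With probability tending to one as $M\to\infty$, the teacher repels K-FAC on the actual network.*

*Sketch of proof.* The operator $\mathcal T_\infty$ is convolution with a function $\kappa$. If its eigenvalues were nonnegative, $\kappa$ would be maximal at zero. When two batch points are at distance $d\gtrsim\sqrt\rho$, both weights in (4) have slope about $1/d$, with the same sign. Their product curves upward by about $1/d^2$. Averaging over $d$ gives $\kappa''(0)\gtrsim\rho^{-1/2}$. See Appendix D.

The mechanism does not depend on random features. Call $\theta$ *nondegenerate* if, for each $1\le l<L$, both $(h_l,h_l',h_l'')$ and $(\delta_l,\delta_l',\delta_l'')$ are linearly independent triples at $x=0$. Primes denote derivatives in $x$.

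**Theorem 4.4.** *Fix the width, $L\ge2$, $n\ge2$ and a compact set $\mathcal K$ of nondegenerate parameters. There are four inputs and a $\rho_0>0$ such that, for the uniform distribution on these inputs, any labels and any $0<\rho<\rho_0$, every zero-loss point in $\mathcal K$ repels.*

The proof is in Appendix E.

### 4.4 An exact correction

In each layer, replace $\chi_i$ in (2) by

$$\frac{\chi_i}{\big(1-w\,h_i^\top(A_t+\rho_A)^{-1}h_i\big)\big(1-w\,\delta_i^\top(B_t+\rho_B)^{-1}\delta_i\big)}.\tag{5}$$

This applies the classical leave-one-out formula of linear regression to each factor. Under valid damping the denominators depend only on normalized kernels, so the $\mu$P exponents are unchanged.

**Proposition 4.5.** *With (5), the conditional mean of each update is $-\eta_t\bar P_t\nabla\mathcal L(\theta_t)$ for a symmetric positive definite $\bar P_t$. Under an admissible schedule:*

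(a) *The iterates converge almost surely to $W_*$ on every strongly convex one-layer problem.*

(b) *For an analytic network with bounded data, almost surely on the event that the iterates stay bounded, $\mathcal L(\theta_t)$ converges and $\sum_t\eta_t\|\nabla\mathcal L(\theta_t)\|^2<\infty$.*

*Proof.* The denominator in (5) is the scalar $c$ of (3). So example $i$ is now preconditioned by the factors with that example removed. Given the past, these are independent of example $i$, which proves the first claim.

In (a), $T=\bar PF$ is a product of positive definite matrices, and the upper bound in Appendix A applies. For (b), stop the process when it leaves a ball. Until then the update directions are bounded and $\bar P_t\succeq\epsilon I$ for some $\epsilon>0$. Hence

$$\mathbb E_t\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\epsilon\eta_t\|\nabla\mathcal L(\theta_t)\|^2+C\eta_t^2,$$

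and supermartingale convergence gives the claim. ∎

## 5 Conclusion

A correct scaling of K-FAC with the width does not ensure that its mean update leads to a minimum. Reusing the batch in the factors can reverse the update along some directions, at any damping. On one-layer problems the strength of this effect is governed by $N\rho$, and two leverage scores per example remove it.

**Limitation and future direction.** The problem in Theorem 4.1 depends on the hyperparameters, and the data in Theorem 4.4 depend on $\mathcal K$. The network results need small damping and no moving average. For nonlinear networks they exclude particular minima and do not exclude convergence elsewhere. We do not treat clipping, adaptive damping or step sizes chosen from a quadratic model. We report no experiments, and the size of the effect in practical training remains to be measured.

# Appendices

## A Proof of Proposition 3.1

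**Invertibility.** By Cauchy–Schwarz over the layers and (1),

$$F_t\preceq \frac{LN^2}{n}\operatorname{blockdiag}(B_t\otimes A_t).$$

So $T_t$ has its spectrum in $[0,LN^2/n)$, and every $I-\eta_tT_t$ is invertible.

**Removing the noise.** Changing the batch at time $s-j$ changes $T_s$ by at most $C\xi^j$, with $0^0=1$. Thus $T_s-\mathbb ET_s=\sum_j\Delta_{s,j}$, where for each $j$ the $\Delta_{s,j}$ are martingale differences in $s$ of norm at most $C\xi^j$. Also $\|\mathbb ET_s-T\|\le C\xi^s$. Doob's inequality, summed over $j$, shows that

$$D_t=\sum_{s\ge t}\eta_s(T_s-T)$$

exists and tends to zero almost surely.

Suppose $v_{t+1}=(I-\eta_t(T_t+E_t))v_t$ with $\|E_t\|\le\epsilon$, and put $\hat v_t=(I-D_t)v_t$. Since $D_t=D_{t+1}+\eta_t(T_t-T)$,

$$\hat v_{t+1}=\big(I-\eta_t(T+E_t+o(1))\big)\hat v_t.$$

**A monotone quadratic form.** Choose a real $\beta$ such that $S=-T-\beta I$ has no eigenvalue on the imaginary axis. The inertia theorem (Ostrowski & Schneider, 1962) gives a nonsingular symmetric $H$ with $HS+S^\top H\succ0$. It has as many positive eigenvalues as $S$ has eigenvalues of positive real part.

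Put $Q_t=\hat v_t^\top H\hat v_t$. For small $\epsilon$, some $c_1>0$ and all $t$ beyond a random $t_0$,

$$Q_{t+1}\ge(1+2\beta\eta_t)Q_t+c_1\eta_t\|\hat v_t\|^2.\tag{S.1}$$

Let $\Lambda_t=\prod_{t_0\le s<t}(1+2\beta\eta_s)=\exp((2\beta+o(1))\tau_t)$.

**Part (a).** Here $E_t=0$. If $\beta>\gamma(T)$, then $H\prec0$, and (S.1) gives $\|v_t\|^2=O(\Lambda_t)$.

If $\beta<\gamma(T)$, then $H$ has a positive direction. A solution that has $Q_t>0$ at some $t\ge t_0$ satisfies $\|v_t\|^2\gtrsim\Lambda_t$ afterwards. Every other solution has $\sum_t\eta_t\|v_t\|^2/\Lambda_t<\infty$, as one sees by dividing (S.1) by $\Lambda_{t+1}$ and summing. This summability condition defines a subspace of initial vectors. It is proper, because solutions of the first kind exist by invertibility and violate it. Let $\beta\to\gamma(T)$ along sequences and apply Fubini's theorem.

**Part (b).** Take $0<\beta<\gamma(T)$. All residuals vanish at $\theta_*$, so the update map has derivative $I-\eta_tT_t$ there. Two trajectories that use the same batches and stay in a small closed ball around $\theta_*$ have a difference $v_t$ of the form above. By (S.1), a bounded difference must have $Q_t\le0$ for all $t\ge t_0$.

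Let $\mathcal S_t$ be the closed set of points whose trajectory from time $t\ge t_0$ stays in the ball. Then $\mathcal S_t-\mathcal S_t$ misses an open cone. A set of positive measure has a difference set containing a neighborhood of zero, so $\mathcal S_t$ is null.

Each update map is analytic, and its Jacobian determinant is nonzero at $\theta_*$. Hence it pulls null sets back to null sets. A union over $t$ and Fubini's theorem finish the proof. ∎

## B Proof of Theorem 4.1

In (3) we have $A'=\sum_jw_jh_jh_j^\top$ and $B'=\sum_jw_j\delta_j\delta_j^\top$. The examples are independent, $w_j\le w$, and $\sum_jw_j=1-w>0$.

Let $d=(1,1)/\sqrt2$ and $a=(1,1,0)/\sqrt2$. Let $b$ be a unit vector with positive entries, to be chosen. Use these examples:

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\delta$ | $e_1$ | $e_1$ | $e_2$ | $e_2$ | $d$ | $d$ |
| $h$ | $e_1$ | $e_3$ | $e_2$ | $e_3$ | $a$ | $b$ |
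| probability | $\frac12-2p$ | $\frac12-2p$ | $p$ | $p$ | $p$ | $p$ |

Let $G$ and $Z$ be the $6\times6$ matrices with columns $g_i$ and $z_i$. For $0<p<1/4$, (3) shows that $\det T$ has the sign of $\det Z\det G$. The matrix $Z$ is continuous in $p$ at zero. So it suffices to obtain $\det Z\det G<0$ at $p=0$.

At $p=0$,

$$B'=\operatorname{diag}(1-w,0),\qquad A'=\operatorname{diag}(X,\,0,\,1-w-X),$$

where $X$ is a nonconstant random variable. Thus $R_B$ is deterministic and diagonal, and $R_A=\operatorname{diag}(r_1,r_2,r_3)$. As functions of $X$, $r_1$ strictly decreases, $r_2$ is constant and $r_3$ strictly increases.

For $i\le4$, $z_i$ is a positive multiple of $g_i$. These four matrices span all entries except $(1,2)$ and $(2,1)$. Both determinants therefore reduce to those two entries of examples 5 and 6. Put

$$c_h=\Big(1+w\sum_kh_k^2r_k\Big)^{-1},\qquad \mu(h)=\frac{\mathbb E[c_hr_1]}{\mathbb Ec_h}.$$

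Up to positive row and column scalings, the two entries are $(h_2,h_1)$ for $g$ and $(h_2,h_1\mu(h))$ for $z$. With $q=b_1/b_2$, it follows that

$$\operatorname{sign}(\det Z\det G)=\operatorname{sign}\big[(q-1)\,(q\mu(b)-\mu(a))\big].$$

The weight $c_a$ strictly increases in $X$, and $c_{e_3}$ strictly decreases. Chebyshev's covariance inequality gives

$$\mu(a)<\mathbb Er_1<\mu(e_3).$$

Choose $q$ with $\mu(a)/\mu(e_3)<q<1$, and take $b$ proportional to $(q\epsilon,\epsilon,1)$ with $\epsilon$ small. The sign above is then negative. For small $p>0$, the real matrix $T$ has negative determinant, so it has an eigenvalue $\lambda<0$. Since $G$ is invertible, the loss is strongly convex.

Part (a) follows from Proposition 3.1. For (b), the $T_t$ are independent. A left eigenvector $\ell$ for $\lambda$ gives

$$\mathbb E\langle\ell,W_t-W_*\rangle=\langle\ell,W_0-W_*\rangle\prod_{s<t}(1+|\lambda|\eta_s).$$

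This diverges for $W_0$ off a hyperplane, and Jensen's inequality concludes. ∎

## C Proof of Theorem 4.2

Put $u=w/\rho$. Constants are absolute, and $u$ is sufficiently small except in the last paragraph.

### C.1 Upper bound

Let $P$ be the map $V\mapsto R_BVR_A$. Let $\bar P=\mathbb EP$ and $\bar c=\mathbb Ec\ge1/4$, both averaged over $(A',B')$. Then

$$z=\bar c\,\bar Pg+e,\qquad e=\operatorname{Cov}(c,Pg).$$

Take a real $U$ with $\langle U,\bar PU\rangle=1$ and set $V=\bar PU$. Completing the square,

$$\langle U,TV\rangle=\mathbb E_{\delta,h}\big[\bar c\langle g,V\rangle^2+\langle U,e\rangle\langle g,V\rangle\big]\ge-\mathbb E_{\delta,h}\big[\operatorname{Var}(c)\operatorname{Var}(\delta^\top R_BUR_Ah)\big].\tag{S.2}$$

The left side is the quadratic form of $T$ in the inner product defined by $\bar P^{-1}$. A lower bound for it bounds the real part of every eigenvalue.

A superscript $(j)$ means that example $j$ is deleted. We use the Efron–Stein inequality $\operatorname{Var}\Psi\le\sum_j\mathbb E(\Psi-\Psi^{(j)})^2$, together with

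$$R_A^{(j)}-R_A=w_jR_Ah_jh_j^\top R_A^{(j)},\qquad R_AA'R_A\preceq R_A\preceq\rho^{-1},$$

and their analogues for $B$.

**Variance of $c$.** For $\alpha=wh^\top R_Ah$,

$$\sum_j(\alpha^{(j)}-\alpha)^2\le w^3\rho^{-2}\sum_jw_j(h^\top R_Ah_j)^2\le u^3.$$

The same holds on the $B$ side, and $c$ is 1-Lipschitz in each of these two quantities. So $\operatorname{Var}(c)\le4u^3$.

**Variance of the preconditioner.** Let $\bar A=\mathbb Ehh^\top$ and $\bar B=\mathbb E\delta\delta^\top$. Let $K\in[1,1/\rho]$ be the least number with $\bar A\preceq K(A'+\rho)$ and $\bar B\preceq K(B'+\rho)$. Put $\nu=\langle U,PU\rangle$.

Deleting example $j$ changes $\delta^\top R_BUR_Ah$ by three terms. The first is

$$w_j\,(h_j^\top R_A^{(j)}h)\,(\delta^\top R_BUR_Ah_j).$$

Its square, summed over $j$ and averaged over $(\delta,h)$, is at most

$$w\rho^{-2}\operatorname{tr}(R_B\bar BR_B\,UR_AA'R_AU^\top)\le K\nu u/\rho.$$

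The second term is symmetric to the first. The third is

$$w_j^2\,(\delta_j^\top R_B^{(j)}\delta)\,(h_j^\top R_A^{(j)}h)\,(\delta_j^\top R_BUR_Ah_j).$$

The vector $R_B^{(j)}\delta_j$ equals $R_B\delta_j$ times a scalar in $[1,2]$. So the first parenthesis has mean square at most $4K/\rho$. The second is at most $1/\rho$ in absolute value. The squares of the last, summed with weights $w_j$, total at most $\nu/\rho$. This term therefore contributes at most $4K\nu u^3/\rho$. Altogether,

$$\mathbb E_{\delta,h}\operatorname{Var}(\delta^\top R_BUR_Ah)\le C(u/\rho)\,\mathbb E[K\nu].$$

**Bounding $\mathbb E[K\nu]$.** We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_j\preceq u$ be independent centered symmetric matrices with $\sum_j\mathbb EX_j^2\preceq\Sigma$. For $s\ge\|\Sigma\|^{1/2}+u/3$,

$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_jX_j\big)\ge s\Big)\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{s^2/2}{\|\Sigma\|+us/3}\Big).$$

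Take $S=(\bar A+\rho)^{-1/2}$, $X_j=w_jS(\bar A-h_jh_j^\top)S$, $\Sigma=u(S\bar AS+e_1e_1^\top)$ and $s=1/4$. Outside the displayed event, $A'+\rho\succeq\bar A/4$. Repeating this for $B$ gives

$$\Pr(K>4)\le C\rho^{-1}e^{-1/(Cu)}.$$

We have $\mathbb E\nu=1$. Also $\nu\le4\rho^{-2}$, because $\bar P\succeq1/4$. Hence $\mathbb E[K\nu]\le4+C\rho^{-4}e^{-1/(Cu)}$, which is bounded when $N\rho\ge C_0\log(2/\rho)$. Now (S.2) gives $\Gamma\le Cu^4/\rho$.

### C.2 Lower bound

Use the six examples of Appendix B, with $b$ proportional to $(1+\sigma,1,1)$. Give them probabilities $\rho\pi_i$, where $\pi=(\frac14,\frac14,p,p,p,p)$. Put the remaining mass on $(\delta,h)=(0,0)$.

Let $Y=(A',B')/\rho$. For the six examples let $y_i=(h_ih_i^\top,\delta_i\delta_i^\top)$, and let $\bar y=\sum_i\pi_iy_i$. Then

$$\mathbb EY=(1-w)\bar y,\qquad\operatorname{Cov}Y=u'\,\Xi,\qquad\Xi=\sum_i\pi_i\,y_i\otimes y_i-\rho\,\bar y\otimes\bar y.$$

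Here $u'=\rho^{-1}\sum_jw_j^2=\rho^{-1}\big(\frac{w}{1+\xi}-w^2\big)$ lies in $[u/4,u]$. The summands of $Y$ are independent and of size $O(u)$, so $\mathbb E\|Y-\mathbb EY\|^4=O(u^2)$.

Put $\tilde P=\rho^2P$ and $\varphi_i=\rho(h_i^\top R_Ah_i+\delta_i^\top R_B\delta_i)$. These functions of $Y$ have bounded first and second derivatives on the positive semidefinite cone. Moreover $c_i=1-u\varphi_i+O(u^2)$ in $C^1$ norm. Taylor expansion of the covariance gives, with $\epsilon=uu'$,

$$\tilde z_i:=(\bar c_i\,\mathbb E\tilde P)^{-1}\rho^2z_i=g_i-\epsilon k_i+O(u^{5/2}),\qquad k_i=\tilde P^{-1}\,\Xi(D\tilde Pg_i,D\varphi_i).\tag{S.3}$$

The last expression is evaluated at $\bar y$. It is smooth in $(p,\sigma,\rho)$, including at $\rho=0$.

Let $J$ be the derivative of $s\mapsto\det[g_i+sk_i]$ at $s=\sigma=0$. We show that $J$ is bounded away from zero.

At $p=0$ the factors are diagonal, so $k_i$ is a multiple of $g_i$ for $i\le4$. They depend only on $X_1=A'_{11}/\rho$ and $X_3=A'_{33}/\rho$. In these coordinates $\bar y=(\frac14,\frac14)$ and $\Xi=\frac14I-\frac\rho{16}\mathbf 1\mathbf 1^\top$. The map $\tilde P$ divides entry $(1,2)$ by $1+X_1+X_3$ and entry $(2,1)$ by $1+X_1$. Also

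$$\varphi_6-\varphi_5=\frac1{3(1+X_3)}-\frac1{6(1+X_1)}-\frac16.$$

Differentiating the remaining $2\times2$ determinant shows that $J$ is a fixed nonzero multiple of

$$\Xi\Big(D\log\frac{1+X_1+X_3}{1+X_1},\,D(\varphi_6-\varphi_5)\Big)=\Xi\Big(\big(-\tfrac2{15},\tfrac23\big),\,\tfrac{16}{25}\big(\tfrac16,-\tfrac13\big)\Big)=\frac{4(\rho-11)}{1125}.$$

By continuity we can fix $p>0$ such that $|J|$ is bounded below for all $\rho\in[0,1]$.

We have $\det G=J_0\sigma+O(\sigma^2)$ with $J_0\ne0$. Choose $\sigma=\epsilon J/(2J_0)$. By (S.3),

$$\det G=\tfrac12\epsilon J+O(u^4),\qquad\det\tilde Z=-\tfrac12\epsilon J+O(u^{5/2}).$$

The matrix $\rho T=(\mathbb E\tilde P)\,\tilde Z\operatorname{diag}(\pi_i\bar c_i)\,G^\top$ thus has bounded norm and determinant at most $-u^4/C$. So it has a real eigenvalue at most $-u^4/C'$. This proves the lower bound for $N\rho\ge C_0$.

If $\rho<\rho':=C_0/N$, take the problem built for $\rho'$ and multiply every $\delta$ and $h$ by $\sqrt{\rho/\rho'}$. With damping $\rho$ it has the same matrix $T$. Hence $\Gamma\ge c_0N$. ∎

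## D Proof of Theorem 4.3

Constants may depend on $n$, $L$ and $\phi$. Put $r=n\rho$.

### D.1 The limiting kernels

At initialization the kernels converge pointwise in probability (Yang, 2020) to

$$a_1=1+\cos(x-x'),\quad a_{l+1}=\mathbb E\phi(v)\phi(v'),\qquad b_L=1,\quad b_l=b_{l+1}\,\mathbb E\phi'(v)\phi'(v'),$$

where $(v,v')$ is centered Gaussian with covariance $a_l$. They are even functions of $x-x'$. They are smooth, by Gaussian integration by parts and the bounds on the derivatives of $\phi$.

Each Gaussian expectation is a power series in $a_l$ with nonnegative coefficients. Infinitely many are positive, because $\phi$ is not a polynomial. It follows that every kernel except $a_1$ and $b_L$ has all its Fourier coefficients positive.

The operator $\mathcal T_\infty$ is convolution with the smooth even function

$$\kappa(x)=n^2\sum_l\mathbb E\big[\omega_1^{a_l}(x)\,\omega_1^{b_l}(x)\mid x_1=0\big].$$

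Its eigenvalues are the Fourier coefficients $\lambda_m$ of $\kappa$, and $\kappa''(0)=-\sum_mm^2\lambda_m$. It suffices to prove $\kappa''(0)>0$.

### D.2 Ridge weights as averages of interpolants

Fix one of the kernels, with smooth feature map $\Phi$. For $I\subseteq\{1,\dots,n\}$ put

$$\pi(I)=r^{n-|I|}\det K_I/\det(K+r).$$

This is a probability distribution. If $1\in I$ and $\det K_I>0$, let $\ell_I$ be the kernel interpolant equal to one at $x_1$ and zero at the other nodes of $I$. Then

$$\omega_1(x)=\sum_{I\ni1}\pi(I)\,\ell_I(x).\tag{S.4}$$

This is a known determinantal identity (cf. Mutný et al., 2020). To verify it, apply Cramer's rule and expand in the diagonal entries $r$. A subset with singular $K_I$ contributes zero, because its feature vectors are dependent.

Set $x_1=0$ and $x_j\in[-\pi,\pi]$. If $1,j\in I$, then

$$\det K_I\le\|\Phi(x_j)-\Phi(0)\|^2\det K_{I\setminus j}\le Cx_j^2\det K_{I\setminus j}.$$

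Summing over such $I$ gives

$$\pi(1,j\in I)\le\min\{1,\,Cx_j^2/r\}.\tag{S.5}$$

### D.3 The interpolants near zero

Let $\Pi$ project onto the orthogonal complement of the vectors $\Phi(x_j)$, $j\in I\setminus1$. Let $\psi(x)$ be $\Pi$ applied to the divided difference of $\Phi$ at these nodes and $x$. Newton's formula gives $\Pi\Phi(x)=\psi(x)\prod_j(x-x_j)$. Since $\ell_I(x)=\langle\Pi\Phi(x),\Pi\Phi(0)\rangle/\|\Pi\Phi(0)\|^2$,

$$\ell_I(x)=R_I(x)\prod_{j\in I\setminus1}\Big(1-\frac x{x_j}\Big),\qquad R_I(x)=\frac{\langle\psi(x),\psi(0)\rangle}{\|\psi(0)\|^2}.\tag{S.6}$$

Here $R_I(0)=1$. We claim that $R_I'(0)$ and $R_I''(0)$ are bounded uniformly in the nodes.

By compactness it suffices to work near one configuration, with coincident nodes allowed. Cut the circle at a point that is not a node. This may shift some $x_j$ by $2\pi$. Such nodes stay away from zero, so the change is absorbed in $R_I$.

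Divided differences are smooth in the nodes. The successive divided differences of $\Phi$ remain linearly independent at coincident nodes, because trigonometric polynomials solve every Hermite interpolation problem. For $a_1$ only $|I|\le3$ occurs, and degree one suffices. For $b_L$ only $|I|=1$ occurs. So $\|\psi(0)\|$ is bounded below, which proves the claim.

For the kernels with all Fourier coefficients positive, the same argument gives

$$\det K_I\asymp\prod_{i<j\in I}\operatorname{dist}(x_i,x_j)^2.\tag{S.7}$$

### D.4 The sign of $\kappa''(0)$

Fix a layer. Given the batch, draw $I$ and $J$ independently from the distributions $\pi$ of $a_l$ and $b_l$. By (S.4), only the event $1\in I\cap J$ contributes. On it, (S.6) gives

$$(\ell^{a_l}_I\ell^{b_l}_J)''(0)=2\sum_{j\in(I\cap J)\setminus1}\frac1{x_j^2}+O\Big(1+\sum_j\frac1{|x_j|}+\sum_{j\ne k}\frac1{|x_jx_k|}\Big).\tag{S.8}$$

The sums in the error run over $(I\cup J)\setminus1$.

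Put $p_j=\min\{1,C|x_j|/\sqrt r\}$. By (S.5), index $j$ appears with probability at most $p_j^2$. A pair $j\ne k$ appears with probability at most $\min(p_j^2,p_k^2)\le p_jp_k$. The $x_j$ are independent and $\mathbb E[p_j/|x_j|]=O(\log(1/r))$. So the error in (S.8) has expectation $O(\log^2(1/r))$.

The main term is nonnegative in every layer. For $l=2$, both kernels satisfy (S.7), since $L\ge3$. Consider batches with $x_2\in[\sqrt r,2\sqrt r]$ and all other pairs separated by a fixed distance. They have probability of order $\sqrt r$.

For such a batch $\det K\asymp r$, while $r^{n-|I|}\det K_I=O(r)$ for every proper subset $I$. So with probability bounded below, both $I$ and $J$ are the whole batch. The main term is then at least $1/(2r)$. Therefore

$$\kappa''(0)\ge C^{-1}r^{-1/2}-C\log^2(1/r),$$

which is positive for small $\rho$. Some $\lambda_m$ with $m\ge1$ is negative.

### D.5 Consequences

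For (a), independence of the batches gives $\mathbb E\chi_t=\prod_{s<t}(I-\eta_s\mathcal T_\infty)\chi_0$. Apply Jensen's inequality to the $m$-th Fourier coefficient.

At finite width, $|\omega_i^k(x)|\le\sqrt{k(x,x)/r}$. Standard operator norm bounds for Gaussian matrices bound all $k(x,x)$ uniformly in $x$, with probability tending to one. By bounded convergence, $\mathcal T_M\to\mathcal T_\infty$ in Hilbert–Schmidt norm, in probability.

Under $\mu$P the initial output tends to zero in $L^2$. The derivative in (b) equals $-\langle\chi_0,\mathcal T_M\chi_0\rangle$, which tends to $|\lambda|/2$.

For (c), an isolated eigenvalue of a compact operator persists under small perturbations. So $\mathcal T_M$ has an eigenvalue of negative real part, with probability tending to one. The operators $\mathcal T_M$ and $T$ compose the same two maps in opposite orders: the Jacobian of the network, and the map from residuals to mean updates. They therefore share their nonzero eigenvalues, and Proposition 3.1(b) applies. ∎

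## E Proof of Theorem 4.4

Take the angles $\epsilon t_i$ with $(t_1,\dots,t_4)=(0,s,1,1+s)$. The mean of (4) is now given by a $4\times4$ matrix $\mathcal T$. We evaluate the weights at the four inputs.

The weights of $b_L$ lie in $[0,1]$. If a batch contains all four inputs, every weight is an entry of $K(K+n\rho)^{-1}$ and is bounded by one.

Otherwise the batch contains a set $I$ of at most three distinct inputs, with multiplicities $n_i$. Consider any kernel other than $b_L$. As $\rho\to0$, the weight of each copy of input $i$ tends to $1/n_i$ times its cardinal kernel interpolant. By (S.6) and nondegeneracy, as $\epsilon\to0$ this interpolant tends, in the variable $t$, to the Lagrange polynomial for the nodes $t_I$. Both limits are uniform on $\mathcal K$. The second is the flat limit of Driscoll & Fornberg (2002).

These polynomials are bounded at the four nodes uniformly for $s\le1/2$, unless $I=\{1,2\}$ or $I=\{3,4\}$. In those two cases they are bounded on $I$ and equal $\pm(1+O(s))/s$ on the other pair. The forward and backward kernels give the same polynomial, so each layer $l<L$ contributes its square.

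Thus, for $\epsilon$ small given $s$ and for $\rho$ small given $\epsilon$,

$$s^2\mathcal T=c_2\begin{pmatrix}0&0&1&1\\0&0&1&1\\1&1&0&0\\1&1&0&0\end{pmatrix}+O(s)$$

uniformly on $\mathcal K$. The constant $c_2>0$ and the implied constant depend only on $n$ and $L$. The leading matrix has eigenvalue $-2c_2$.

Fix $s$ small, then $\epsilon$, then $\rho_0$. As in Appendix D.5, $\gamma(T)>0$ at every zero-loss point in $\mathcal K$, and Proposition 3.1(b) applies. ∎
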